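# Sharp Robustness Rates for Stochastic Continuous-Time Attention without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic continuous-time Transformers evolve patch embeddings by linear-noise stochastic differential equations (LNSDEs) and aggregate the trajectories by attention. The robustness theorem for RosFormer bounds the effect of a perturbation of size $\rho$ by $C(1+\rho)/T$ at distance $T$ from the last anchor. It assumes strong noise and bounded moments, and we show that these hypotheses are compatible only when the perturbation is zero. We remove the moment hypothesis and determine the exact worst-case rate. Let $\alpha=1+2m/\sigma^2$, where $m$ is the dissipativity constant and $\sigma$ is the noise intensity. For arbitrarily coupled patch noises, the expected deviation has order $1/T$ if $\alpha>\sqrt2$, and order $T^{-(1+\alpha/2-1/\alpha)}\log T$ otherwise. A two-dimensional ReLU model attains the second rate, including the logarithm. Our bounds vanish as $\rho\to0$ and give the exact rate of every moment of order below $\alpha$. Sharing one Brownian motion across patches restores the rate $1/T$, even when the anchors and compactness scores are also perturbed.

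## 1 Introduction

A forecaster for irregular time series should tolerate changes in when and how often its inputs are observed. RosFormer (Anonymous, 2027) addresses this by starting an LNSDE from each patch embedding and combining the trajectories through compactness-aware continuous-time attention (CACT-ATTN). Its Theorem 4.1 states that

$$
\mathbb E\big|\text{CACT-ATTN}(t)-\widetilde{\text{CACT-ATTN}}(t)\big|\le \frac{C_A(1+\rho)}{\lambda\,(t-t_{\max})},\qquad \lambda=\frac{\sigma^2}{2}-L>0. \tag{1}
$$

Here $L$ is the Lipschitz constant of the drift, $\rho$ bounds the perturbation of the embeddings, and $t_{\max}$ is the last anchor. The proof uses moments of the trajectories up to order eight, bounded uniformly in time.

Strengthening (1) raises three difficulties. **First, the stabilizing noise creates heavy tails.** When $\lambda>0$, the mean square of every nonzero perturbation grows exponentially (Proposition 3.3). **Second, dot-product scores are quadratic in the state.** A Lipschitz estimate for softmax therefore asks for the very moments that are missing. **Third, the weights and values are dependent.** Separating them directly by Hölder's inequality loses a power of the query time.

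We handle these difficulties in turn. **First,** we replace moment bounds by tail bounds at the critical index $\alpha$. **Second,** we use the saturation of softmax and subtract a common center from all values. **Finally,** we split the weight error into unit time blocks and condition at the end of each block. Our contributions are as follows:

- We prove robustness bounds that need no moment hypothesis on the trajectories, vanish with $\rho$, and hold in $L^q$ for all $q<\alpha$ (Theorem 4.1).
- We prove matching lower bounds. The rate $1/T$ holds in $L^q$ for all models exactly when $q<\alpha^2/2$. For the expectation, this condition is $\sigma^2<2(1+\sqrt2)m$ (Theorem 4.2 and Corollary 4.3).
- We show that shared noise or Lipschitz scores remove the threshold. We also find the exact rates when anchors and compactness scores change, which (1) does not allow (Theorem 4.5).

**Table 1:** Exact worst-case order of the expected deviation as $T=t-t_{\max}\to\infty$, for fixed $\rho>0$ and $m<L$.

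| Perturbed quantities | Shared noise | Independent or arbitrarily coupled noises |
|---|---|---|
| Embeddings, $\alpha>\sqrt2$ | $T^{-1}$ | $T^{-1}$ |
| Embeddings, $\alpha\le\sqrt2$ | $T^{-1}$ | $T^{-(1+\alpha/2-1/\alpha)}\log T$ |
| Embeddings, anchors and compactness | $T^{-1}$ | $T^{-(1-1/\alpha)}$ |

## 2 Related Work

**Continuous-time models.** ContiFormer (Chen et al., 2023) computes attention from time averages of neural ODE trajectories. Building on classical stochastic stability (Mao, 2007), Liu et al. (2019) show that scalar linear noise with $\sigma^2>2L$ makes perturbations decay almost surely. Oh et al. (2024) state robustness bounds for LNSDEs under distribution shift. RosFormer, the closest work to ours, carries such estimates through attention. We keep its decomposition into a value error and a weight error, but prove our own trajectory estimates. Agazzi et al. (2026) study synchronization by noise across the depth of a Transformer, which is a different dynamics.

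**Sensitivity of attention.** Dot-product attention is not globally Lipschitz (Kim et al., 2021), and its local sensitivity is studied by Castin et al. (2024) and Emadi (2026). Hargenrader et al. (2026) show that population softmax attention can be undefined on heavy-tailed measures. Normalizing queries and keys was proposed by Henry et al. (2020). These works do not concern decay in the query time.

**Heavy-tailed dynamics.** Power tails caused by multiplicative noise go back to Kesten (1973) and Goldie (1991), and we use the explicit identity of Dufresne (1990). Logarithmic corrections to such tails occur in triangular recursions (Damek & Zienkiewicz, 2018). Fluctuations of order $T^{1/\alpha}$ are known for additive functionals of one-dimensional diffusions (Béthencourt, 2021). Our Lemma A.2 follows the strategy of Gouëzel & Melbourne (2014), who combine a martingale decomposition with a weak-type von Bahr–Esseen inequality.

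## 3 Problem Setup

### 3.1 Stochastic Continuous-Time Attention

We consider one variable and one head. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for $q>0$.

Let $W^1,\dots,W^P$ be real standard Brownian motions with respect to a common filtration $(\mathcal F_t)$. Their joint law is arbitrary unless specified. We speak of *shared noise* if they are all equal. The RosFormer paper writes its Brownian motion without a patch index, and its proof uses no relation between the noises of different patches, so we cover every choice. The noise of each trajectory is scalar, as in the computation in its Appendix C.4.

Patch $p$ has a deterministic anchor $t_p\in[0,t_{\max}]$, a compactness score $\kappa_p>0$, and a trajectory in $\mathbb R^D$ given by

$$
dz_p(u)=f(u,z_p(u))\,du+\sigma z_p(u)\,dW^p_u,\qquad z_p(t_p)=Z_p. \tag{2}
$$

Put $\phi(x)=x^\top Mx$, where $M=W_QW_K^\top/\sqrt D$. For $t>t_{\max}$, define

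$$
\bar z_p=\frac1{t-t_p}\int_{t_p}^t z_p\,du,\qquad S_p=\frac1{t-t_p}\int_{t_p}^t\phi(z_p)\,du,\qquad A_p=\frac{\kappa_pe^{S_p}}{\sum_j\kappa_je^{S_j}},
$$

$$
\text{CACT-ATTN}(t)=W_V^\top\sum_{p=1}^PA_p\bar z_p .
$$

A tilde marks the system started from embeddings $\tilde Z_p$ and driven by the same Brownian motions. It has the same anchors and compactness scores unless stated otherwise. We study

$$
\Delta=\text{CACT-ATTN}(t)-\widetilde{\text{CACT-ATTN}}(t),\qquad T=t-t_{\max}.
$$

### 3.2 Assumptions

**Assumption 3.1.** The drift is measurable, and there are $L,m,\beta>0$ such that, for all $u,x,y$,

$$
|f(u,x)-f(u,y)|\le L|x-y|,\qquad \langle f(u,x),x\rangle\le-m|x|^2+\beta|x|.
$$

Moreover, $\sigma>0$ and $\lambda=\sigma^2/2-L>0$.

**Assumption 3.2.** The embeddings are $\mathcal F_0$-measurable, with $\|Z_p\|_2\le K$ and $\|Z_p-\tilde Z_p\|_2\le\rho$.

Letting $x\to0$ along $f(u,0)$ gives $|f(u,0)|\le\beta$, so (2) has a unique strong solution. Letting $|x|\to\infty$ gives $m\le L$. Hence

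$$
\alpha:=1+\frac{2m}{\sigma^2}\in(1,2).
$$

Assumptions C.2–C.4 of the RosFormer paper require a Lipschitz drift of linear growth with $\langle f(u,x),x\rangle\le-m|x|^2+b$. They imply our drift conditions with the same $m$: use linear growth for $|x|\le1$, and $b\le b|x|$ for $|x|\ge1$. Conversely, our drift conditions imply theirs with any smaller $m$.

The additional hypothesis of bounded moments excludes every nonzero perturbation.

**Proposition 3.3.** *Under Assumptions 3.1 and 3.2, for all $u\ge t_p$,*

$$
\mathbb E|z_p(u)-\tilde z_p(u)|^2\ge e^{2\lambda(u-t_p)}\,\mathbb E|Z_p-\tilde Z_p|^2 .
$$

*Proof.* Let $\epsilon=z_p-\tilde z_p$. Its supremum on bounded intervals is square integrable, so the stochastic integral in Itô's formula for $|\epsilon|^2$ is a martingale. Therefore

$$
\frac d{du}\mathbb E|\epsilon|^2=2\mathbb E\langle\epsilon,f(u,z_p)-f(u,\tilde z_p)\rangle+\sigma^2\mathbb E|\epsilon|^2\ge2\lambda\,\mathbb E|\epsilon|^2. \qquad\square
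$$

## 4 Theoretical Analysis

Assumptions 3.1 and 3.2 are in force from now on. Constants $C,c,T_0>0$ and $\eta\in(0,1]$ may change between occurrences. They depend only on the moment orders involved, on $L,m,\sigma,t_{\max}$, and on upper bounds for $\beta,K,P,\|M\|,\|W_V\|$. In particular, they do not depend on $\rho$, $T$, $D$ or the joint law of the noises. Set

$$
\gamma_q=q+\frac\alpha2-\frac q\alpha .
$$

Note that $\gamma_q\le q$ exactly when $q\ge\alpha^2/2$.

**Theorem 4.1 (Robustness without Moment Assumptions).** *Let $T\ge1$ and $\rho\ge0$.*

*(i) If $0<q<\alpha^2/2$, then*

$$
\|\Delta\|_q\le C\,\frac{\rho^\eta+\rho^{2/\alpha}}{T}.
$$

*(ii) If $\alpha^2/2\le q<\alpha$, then*

$$
\mathbb E|\Delta|^q\le C(1+\rho)^\alpha\,\frac{\log\big(1+(\rho\wedge1)^\eta\,T\big)}{T^{\gamma_q}}.
$$

*Proof.* See Appendix A.4. $\square$

**Theorem 4.2 (Matching Lower Bounds).** *Let $0<m<L<\sigma^2/2$ and $c_0=(L-m)/(64\sqrt2\,\sigma^2)$. The ReLU model of Section 5.1, which has $P=D=2$ and independent noises, satisfies the following for $0<q<\alpha$ and $T\ge T_0$.*

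*(i) For every $\rho\ge T^{-c_0}$, we have $\mathbb E|\Delta|^q\ge c\,T^{-\gamma_q}\log T$.*

*(ii) For $\rho=\sqrt T$, we have $\|\Delta\|_q\ge c\,\rho^{2/\alpha}/T$.*

*(iii) If $\rho=0$ and one compactness score is halved, then $\|\Delta\|_q\ge c\,T^{1/\alpha-1}$.*

*The one-patch linear model of Section 5.1 satisfies $\|\Delta\|_q\ge c\rho/T$ for all $q>0$ and $T\ge1$. If $q>\alpha$ and $\rho>0$, its deviation $\|\Delta\|_q$ grows exponentially in $T$.*

*Proof.* See Appendix B. $\square$

Combining the two theorems gives the exact rate.

**Corollary 4.3 (Sharp Threshold).** *Fix $0<m<L<\sigma^2/2$, $\rho>0$, $t_{\max}$, and an upper bound of at least $2$ for $\beta,K,P,\|M\|,\|W_V\|$. With the supremum taken over all such models, as $T\to\infty$,*

$$
\sup\mathbb E|\Delta|^q\asymp
\begin{cases}
T^{-q},&0<q<\alpha^2/2,\\
T^{-\gamma_q}\log T,&\alpha^2/2\le q<\alpha.
\end{cases}
$$

*In particular, $\sup\mathbb E|\Delta|=O(1/T)$ if and only if $\sigma^2<2(1+\sqrt2)m$.*

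**Remark 4.4.** Without the moment hypothesis, (1) is therefore false for independent patch noises. For example, $m=1$, $L=2$ and $\sigma^2=8$ give the exact rate $T^{-0.825}\log T$. Beyond the threshold, more noise slows the worst-case decay, and $\gamma_1\to1/2$ as $\sigma\to\infty$. The constant in Theorem 4.2(i) does not depend on $\rho$, so in this regime the sharp rate cannot be multiplied by a function of $\rho$ that vanishes at zero. Theorem 4.2(ii) shows that the power $2/\alpha$ in Theorem 4.1(i) cannot be lowered.

The next theorem gives two ways to keep the rate $1/T$ for all $\sigma^2>2L$. It also covers shifts of the observation times.

**Theorem 4.5 (Shared Noise, Lipschitz Scores and Shifted Anchors).** *Let $0<q<\alpha$ and $T\ge1$.*

*(i) Under shared noise, $\|\Delta\|_q\le C(\rho^\eta+\rho)/T$.*

*(ii) If $\phi$ is replaced by a globally Lipschitz function, then $\|\Delta\|_q\le C\rho^\eta/T$ for $\rho\le1$ and every joint law of the noises. Here $C$ also depends on the Lipschitz constant of $\phi$.*

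*(iii) Let the perturbed system have arbitrary deterministic anchors in $[0,t_{\max}]$ and arbitrary positive compactness scores. Then*

$$
\|\Delta\|_q\le C\,\frac{1+\rho}{T}\quad\text{under shared noise},\qquad \|\Delta\|_q\le C\,\frac{T^{1/\alpha}+\rho}{T}\quad\text{in general}.
$$

*Proof.* See Appendix A.5. $\square$

**Remark 4.6.** For $0<T<1$, Lemma A.1(a) gives $\|\Delta\|_q\le C(1+\rho)$. Thus part (iii) proves (1) under shared noise for all $t>t_{\max}$, with no moment hypothesis and for a larger class of perturbations. Part (ii) applies when queries and keys pass through a bounded Lipschitz normalization. The upper bounds also hold for a bounded time-dependent intensity converging to $\sigma$, with $\alpha$ replaced by any $\alpha'\in(1,\alpha)$ (Appendix A.6).

## 5 Extremal Examples

### 5.1 Setup

**Linear model.** Take $P=D=1$, $t_1=t_{\max}$, $f(x)=-mx$, $W_V=1$, $Z_1=0$ and $\tilde Z_1=\rho$.

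**ReLU model.** Take $P=D=2$, any anchors $t_1\le t_2=t_{\max}$, scores $\kappa_1=\kappa_2=1$, and independent $W^1,W^2$. With $\delta=(L-m)/\sqrt2$ and $z=(x,y)$, set

$$
f(x,y)=\Big(1-mx,\;\;1-my-\delta\,(\min\{y,x-y\})_+\Big),
$$

$$
\phi(z)=(x-y)^2,\qquad W_V^\top z=(x,0).
$$

The embeddings are $Z_1=Z_2=\tilde Z_1=(1,1)$ and $\tilde Z_2=(1,1-\rho)$.

The nonlinearity equals $(y-(2y-x)_+)_+$, so $f$ is a ReLU network. This nonlinearity is $\sqrt2$-Lipschitz and vanishes unless $y>0$. Hence $f$ is $L$-Lipschitz and $\langle f(z),z\rangle\le-m|z|^2+\sqrt2|z|$, as Assumption 3.1 requires.

### 5.2 Analysis

We explain informally where the rate comes from. The proof is in Appendix B.

Changing a score by order one requires the perturbation to reach size $\sqrt T$. One excursion of the state reaches this height with probability of order $T^{-\alpha/2}$. Such an excursion lasts for a time of order $\log T$, during which the nonlinearity amplifies the perturbation, relative to the state, by a power of $T$. It can therefore revive a perturbation that has already decayed for a time of order $\log T$. This gives order $\log T$ chances to change the weights.

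The two averaged values differ by order $T^{1/\alpha-1}$. The $q$-th moment of the weight error is thus of order

$$
T^{-\alpha/2}\log T\cdot T^{q(1/\alpha-1)}=T^{-\gamma_q}\log T .
$$

Under shared noise, the values differ only by order $1/T$, so a change of weights does little harm.

### 5.3 Limitation

We do not optimize the exponent $\eta$ or the dependence on $P$, and we do not determine the rate at $q=\alpha$. Like (1), our results concern one attention layer and exact SDE solutions. They do not cover numerical solvers or a separate Brownian motion for each coordinate. The lower bounds are worst-case statements, and we make no empirical claim about trained models.

## 6 Conclusion

We determined how fast stochastic continuous-time attention forgets a perturbation of its inputs, without assuming bounded moments. The worst-case rate is governed by the tail index $\alpha=1+2m/\sigma^2$, and the rate of the expected deviation changes at $\alpha=\sqrt2$. Shared noise or normalized scores give the rate $1/T$ throughout the range $\sigma^2>2L$.

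# Appendix

Section A proves the upper bounds, and Section B proves the lower bounds.

## A Stochastic Stability and Proofs of the Upper Bounds

### A.1 Background

We use four classical facts.

**(F1)** (Dufresne, 1990.) For $\nu>0$, the integral $\int_0^\infty e^{\sigma W_u-\nu u}du$ has the law of $2/(\sigma^2\mathsf G)$, where $\mathsf G$ is a gamma variable with shape $2\nu/\sigma^2$ and scale one. In particular, it exceeds $r$ with probability at most $Cr^{-2\nu/\sigma^2}$.

**(F2)** (von Bahr & Esseen, 1965.) For real martingale differences and $1\le a\le2$, we have $\mathbb E|\sum d_n|^a\le2\sum\mathbb E|d_n|^a$. Projecting onto an independent standard Gaussian vector gives the same inequality in $\mathbb R^D$.

**(F3)** (Burkholder–Davis–Gundy and Doob; see Revuz & Yor, 1999.) For $a>1$, a continuous $L^a$ martingale $\mathcal M$ started at zero satisfies $\|\langle\mathcal M\rangle_T^{1/2}\|_a\le C_a\|\mathcal M_T\|_a$.

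**(F4)** (Hölder.) If $0<a_0<a<a_1$ and $1/a=\vartheta/a_0+(1-\vartheta)/a_1$, then $\|X\|_a\le\|X\|_{a_0}^\vartheta\|X\|_{a_1}^{1-\vartheta}$.

### A.2 Tail Bounds and Decay of the Error

Fix one Brownian motion $W$, and let $z^{s,x}$ solve the LNSDE from $x$ at time $s$. Put $\nu=m+\sigma^2/2=\alpha\sigma^2/2$ and $\Gamma_{s,t}=e^{\sigma(W_t-W_s)-\nu(t-s)}$. Then

$$
\mathbb E\,\Gamma_{s,t}^a=e^{\sigma^2a(a-\alpha)(t-s)/2}. \tag{3}
$$

**Lemma A.1 (Block Estimates).** *Let $k\ge1$ and $0\le\varrho\le1$. Let $x,y$ be $\mathcal F_s$-measurable, with $\|x\|_2,\|y\|_2\le k$ and $\|x-y\|_2\le\varrho k$. For integers $n\ge0$, with suprema over $u\in[s+n,s+n+1]$, define*

$$
R_n=\sup\big(1+|z^{s,x}_u|+|z^{s,y}_u|\big),\qquad \varepsilon_n=\sup|z_u^{s,x}-z_u^{s,y}|.
$$

*For $0<a<\alpha$, the following hold uniformly in $s,n,k,\varrho$.*

*(a) $\mathbb P(R_n>r)\le C(k/r)^\alpha$ for all $r>0$, and hence $\|R_n\|_a\le Ck$.*

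*(b) $\|\varepsilon_n\|_a\le Ck\varrho^\eta e^{-cn}$.*

*(c) $\mathbb E[R_n\mid\mathcal F_{s+n}]\le CR_n$.*

*Proof.* **Step 1: Pathwise bounds.** Write $z=z^{s,x}$ and $z'=z^{s,y}$. We use the standard reduction to a random ODE. By Itô's formula, $w_u=z_u/\Gamma_{s,u}$ is absolutely continuous, with

$$
\dot w_u=\Gamma_{s,u}^{-1}\big(f(u,z_u)+mz_u\big).
$$

Define $w'$ likewise. Assumption 3.1 gives $\langle w,\dot w\rangle\le\beta\Gamma_{s,u}^{-1}|w|$ and $\langle w-w',\dot w-\dot w'\rangle\le(L+m)|w-w'|^2$. Integrating, for $s\le v\le t$,

$$
|z_t|\le|z_v|\Gamma_{v,t}+\beta\int_v^t\Gamma_{u,t}\,du,\qquad |z_t-z'_t|\le|z_v-z'_v|\,e^{(L+m)(t-v)}\Gamma_{v,t}. \tag{4}
$$

Now let $v=s+n$ and $\Xi=\sup_{v\le u\le u'\le v+1}\Gamma_{u,u'}\ge1$. This variable is independent of $\mathcal F_v$, has all moments, and has a law that does not depend on $v$. By (4),

$$
R_n\le C(1+|z_v|+|z'_v|)\,\Xi,\qquad \varepsilon_n\le C|z_v-z'_v|\,\Xi. \tag{5}
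$$

Since $1+|z_v|+|z'_v|\le R_n$, this proves (c).

**Step 2: Tails.** By (3), $\mathbb E(|x|\Gamma_{s,v})^\alpha=\mathbb E|x|^\alpha\le k^\alpha$. By time reversal, $\int_s^v\Gamma_{u,v}\,du$ has the law of $\int_0^n\Gamma_{0,u}\,du$. Its tail is at most $Cr^{-\alpha}$ by (F1). Thus (4) gives $\mathbb P(|z_v|>r)\le C(k/r)^\alpha$, and likewise for $z'_v$. Conditioning on $\Xi$ in (5) proves (a).

**Step 3: Decay.** Let $\theta=\lambda/\sigma^2\in(0,1/2)$. By (3), $\|e^{(L+m)n}\Gamma_{s,v}\|_\theta=e^{-\lambda n/2}$. Independence, (4) and (5) give $\|\varepsilon_n\|_\theta\le Ck\varrho e^{-\lambda n/2}$. This proves (b) for $a\le\theta$. For $a>\theta$, choose $a_1\in(a,\alpha)$ and apply (F4), using $\|\varepsilon_n\|_{a_1}\le\|R_n\|_{a_1}\le Ck$. $\square$

For deterministic $x,y$, take $k=1+|x|+|y|$ and $\varrho=1$, and sum (b) over $n$. Conditioning on $\mathcal F_s$ then gives, for $\mathcal F_s$-measurable $x,y$ and $1\le a<\alpha$,

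$$
\Big\|\int_s^\infty|z_u^{s,x}-z_u^{s,y}|\,du\Big\|_a\le C\big(1+\|x\|_a+\|y\|_a\big). \tag{6}
$$

### A.3 Fluctuations of Time Averages

Let $\zeta=z^{0,0}$ and $\mu(u)=\mathbb E\zeta_u$. Lemma A.1(a) gives $\sup_u\|\zeta_u\|_a\le C$ for $a<\alpha$, so $\mu$ is bounded. By uniqueness in law, $\mu$ is the same for every driving Brownian motion.

**Lemma A.2 (Fluctuation Bound).** *For $0<a<\alpha$, $x\in\mathbb R^D$ and $0\le s\le t$,*

$$
\Big\|\int_s^t\big(z_u^{s,x}-\mu(u)\big)\,du\Big\|_a\le C\big(1+|x|+(t-s)^{1/\alpha}\big).
$$

*Proof.* **Step 1: Reduction.** We may assume $a\ge1$. Let $z=z^{s,0}$ and $I=\int_s^tz_u\,du$. By (6), replacing $z^{s,x}$ by $z$ costs at most $C(1+|x|)$. Applying (6) to the initial states $0$ and $\zeta_s$ gives $|\mathbb EI-\int_s^t\mu|\le C$. By Lemma A.1(a), dropping a final incomplete unit block costs at most $C$. It therefore suffices to prove $\|I-\mathbb EI\|_a\le CN^{1/\alpha}$ when $t-s=N$ is a positive integer.

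**Step 2: Martingale decomposition.** Write $I-\mathbb EI=\sum_{n=0}^{N-1}d_n$, where

$$
d_n=\mathbb E[I\mid\mathcal F_{s+n+1}]-\mathbb E[I\mid\mathcal F_{s+n}].
$$

Let $\Phi(v,y)=\mathbb E\int_v^tz_u^{v,y}du$. With $v=s+n+1$, the Markov property gives

$$
d_n=\xi_n-\mathbb E[\xi_n\mid\mathcal F_{v-1}],\qquad \xi_n=\int_{v-1}^vz_u\,du+\Phi(v,z_v)-\Phi(v,0).
$$

Let $R_n$ be as in Lemma A.1 with $x=y=0$. By (6), $|\xi_n|\le CR_n$. Part (c) of that lemma gives $|d_n|\le CR_n$, so $\mathbb P(|d_n|>r)\le Cr^{-\alpha}$.

**Step 3: Truncation.** Put $h=N^{1/\alpha}$. Obtain $d'_n$ and $d''_n$ from $d_n\mathbf 1_{\{|d_n|\le h\}}$ and $d_n\mathbf 1_{\{|d_n|>h\}}$ by subtracting their conditional means given $\mathcal F_{s+n}$. Then $d_n=d'_n+d''_n$. By (F2), the tail bound, and $a<\alpha<2$,

$$
\mathbb E\Big|\sum d_n'\Big|^2\le CNh^{2-\alpha}=Ch^2,\qquad \mathbb E\Big|\sum d_n''\Big|^a\le CNh^{a-\alpha}=Ch^a .
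$$

Hence $\|I-\mathbb EI\|_a\le Ch$. $\square$

### A.4 Proof of Theorem 4.1

Put $k=1+K+\rho$ and $\varrho=\rho/k\le\rho\wedge1$. Let $R_{p,n}$ and $\varepsilon_{p,n}$ be the variables of Lemma A.1 for the pair $(z_p,\tilde z_p)$, with $s=t_p$.

**Step 1: Centered decomposition.** Let $\Lambda=\sum_p|A_p-\tilde A_p|$. Both sets of weights sum to one. Thus, for any possibly random vector $o$,

$$
|\Delta|\le\|W_V\|\Big(\frac1T\sum_{p,n}\varepsilon_{p,n}+\Lambda Y\Big),\qquad Y=\max_p|\bar z_p-o|. \tag{7}
$$

The first term accounts for the change of values. The second bounds $|\sum_p(A_p-\tilde A_p)(\bar z_p-o)|$. Lemma A.1(b), with $a=q\vee1$, gives

$$
\Big\|\frac1T\sum_{p,n}\varepsilon_{p,n}\Big\|_q\le\frac{Ck\varrho^\eta}T. \tag{8}
$$

**Step 2: Splitting the weight error in time.** The derivative of softmax in a direction $h$ has entries $A_p(h_p-\sum_jA_jh_j)$, so its $\ell^1$ norm is at most $2\max_p|h_p|$. Hence $\Lambda\le2\min\{1,\max_p|S_p-\tilde S_p|\}$. We also have $|\phi(x)-\phi(y)|\le\|M\|\,|x-y|\,(|x|+|y|)$. Since $x\mapsto\min\{1,x\}^{q\wedge1}$ is subadditive,

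$$
\Lambda^q\le C\sum_{n\ge0}b_n,\qquad b_n=\min\Big\{1,\frac1T\sum_p\varepsilon_{p,n}R_{p,n}\Big\}^{q\wedge1}. \tag{9}
$$

Suppose $0<r<\alpha/2$ and $r\le q$. Then $b_n\le T^{-r}\sum_p(\varepsilon_{p,n}R_{p,n})^r$. Cauchy–Schwarz and Lemma A.1, with $a=2r$, give

$$
\mathbb Eb_n\le C(k^2/T)^r\varrho^\eta e^{-cn}. \tag{10}
$$

If $q>\alpha/2$, then $\varepsilon_{p,n}\le R_{p,n}$ and Lemma A.1(a) also give

$$
\mathbb Eb_n\le\sum_p\int_0^1x^{(q\wedge1)-1}\,\mathbb P(R_{p,n}^2>Tx)\,dx\le C(k^2/T)^{\alpha/2}. \tag{11}
$$

**Step 3: Conditional bound for the values.** Choose $o=T^{-1}\int_{t_{\max}}^t\mu$. Then

$$
(t-t_p)(\bar z_p-o)=\int_{t_p}^t(z_p-\mu)\,du+\int_{t_p}^{t_{\max}}(\mu-o)\,du. \tag{12}
$$

Since $\mu$ is bounded and $t-t_p\ge T$,

$$
TY\le C+\sum_p\Big|\int_{t_p}^t(z_p-\mu)\,du\Big|. \tag{13}
$$

Define

$$
v_n=t_{\max}+n+1,\qquad H_n=v_n\max_p\sup_{t_p\le u\le v_n}\big(1+|z_p(u)|\big).
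$$

Both $b_n$ and $H_n$ are $\mathcal F_{v_n}$-measurable. Bounding the supremum by a sum over blocks gives $\|H_n\|_a\le Ck(n+1)^2$ for $1\le a<\alpha$.

Split each integral in (13) at $v_n\wedge t$. The earlier part is at most $CH_n$. The increments of $W^p$ after $v_n$ are independent of $\mathcal F_{v_n}$, so Lemma A.2 applies conditionally to the later part. Therefore

$$
\mathbb E[Y^q\mid\mathcal F_{v_n}]\le CT^{-q}\big(T^{q/\alpha}+H_n^q\big). \tag{14}
$$

This argument treats each patch separately, so it holds for every joint law of the noises.

**Step 4: Decoupling.** By (9) and (14),

$$
\mathbb E(\Lambda Y)^q\le CT^{q/\alpha-q}\sum_n\mathbb Eb_n+CT^{-q}\sum_n\mathbb E[b_nH_n^q].
$$

Let $q_*=\min\{2q/\alpha,\alpha\}$, so that $q<q_*<2q$. Fix $a\in(q\vee1,\alpha)$. Since $b_n\le1$, Hölder's inequality gives

$$
\mathbb E[b_nH_n^q]\le(\mathbb Eb_n)^{1-q/a}\|H_n\|_a^q.
$$

Apply (10) with $r=(q_*-q)/2$, which satisfies $r<\alpha/2$ and $r\le q$. Since $k,T\ge1$, the right side is at most $Ck^{q_*}\varrho^\eta(n+1)^{2q}e^{-cn}$, which is summable. Together with (7) and (8), this yields

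$$
\mathbb E|\Delta|^q\le CT^{q/\alpha-q}\sum_n\mathbb Eb_n+Ck^{q_*}\varrho^\eta T^{-q}. \tag{15}
$$

**Step 5: The case $q<\alpha^2/2$.** Here $r=q/\alpha$ is admissible in (10). Substitution in (15) gives $\mathbb E|\Delta|^q\le Ck^{2q/\alpha}\varrho^\eta T^{-q}$. Taking the $q$-th root and treating $\rho\le1$ and $\rho>1$ separately proves (i).

**Step 6: The case $q\ge\alpha^2/2$.** Now $q>\alpha/2>1/2$. Thus (11) holds, and so does (10) with $r=1/2$. Since $(k^2/T)^{1/2}\le T(k^2/T)^{\alpha/2}$,

$$
\sum_n\mathbb Eb_n\le Ck^\alpha T^{-\alpha/2}\sum_n\min\{1,\varrho^\eta Te^{-cn}\}\le Ck^\alpha T^{-\alpha/2}\log(1+\varrho^\eta T).
$$

This bounds the first term of (15) as claimed. The second term obeys the same bound, because $q_*\le\alpha$, $\gamma_q\le q$ and $\varrho^\eta\le2\log(1+\varrho^\eta T)$. This proves (ii). $\square$

### A.5 Proof of Theorem 4.5

**Part (iii).** Define $\tilde Y$ for the perturbed system with the same center $o$ as $Y$. Whatever the weights are, $|\Delta|\le\|W_V\|(Y+\tilde Y)$. Fix $a\in(q\vee1,\alpha)$.

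For general noises, use the center from Step 3. By (13) and Lemma A.2, applied conditionally on the embeddings, $\|Y\|_a\le C(k+T^{1/\alpha})/T$. This holds for any anchors in $[0,t_{\max}]$, and hence also for $\tilde Y$.

For shared noise, let $\zeta$ be driven by the common Brownian motion and take $o=T^{-1}\int_{t_{\max}}^t\zeta_u\,du$. Identity (12) holds with $\zeta$ in place of $\mu$. Its first integral has $L^a$ norm at most $Ck$ by (6). Its second has $L^a$ norm at most $C$. Thus

$$
\|Y\|_a+\|\tilde Y\|_a\le Ck/T. \tag{16}
$$

**Part (i).** For $\rho\ge1$, use part (iii). For $\rho\le1$, we have $k\le C$, and (9) and (10) give $\mathbb E\Lambda^q\le C\rho^\eta$. Since $\Lambda\le2$, Hölder's inequality and (16) give

$$
\mathbb E(\Lambda Y)^q\le C(\mathbb E\Lambda^q)^{1-q/a}\|Y\|_a^q\le C\rho^\eta T^{-q}.
$$

Now apply (7) and (8).

**Part (ii).** For Lipschitz $\phi$, (9) holds with the factor $R_{p,n}$ removed from $b_n$. Since $k\le C$, Lemma A.1(b) then gives (10) for every $0<r\le q\wedge1$. The proof of (15) is unchanged, and $r=q/\alpha$ is now admissible for every $q<\alpha$. Step 5 completes the proof. $\square$

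### A.6 Time-Dependent Noise Intensity

Let $\sigma(u)$ be deterministic, bounded and measurable, with limit $\sigma$. Constants may now depend on this function. The bounds (4) and (5) hold with

$$
\Gamma_{s,t}=\exp\Big(\int_s^t\sigma(u)\,dW_u-\int_s^t\big(m+\sigma(u)^2/2\big)\,du\Big),
$$

and each moment of $\Xi$ is bounded uniformly in $v$. For $a>0$,

$$
\|\Gamma_{s,t}\|_a=\exp\int_s^t\big((a-1)\sigma(u)^2/2-m\big)\,du.
$$

Fix $\alpha'\in(1,\alpha)$. Since $\sigma(u)\to\sigma$, both $\|\Gamma_{s,t}\|_{\alpha'}$ and $\|e^{(L+m)(t-s)}\Gamma_{s,t}\|_\theta$ are at most $Ce^{-c(t-s)}$, uniformly in $s$. Minkowski's inequality in (4) gives $\|z_v\|_{\alpha'}\le Ck$, which replaces the use of (F1). Hence Lemma A.1 holds with $\alpha'$ in place of $\alpha$. Sections A.3–A.5 use the dynamics only through that lemma, uniqueness and the Markov property, so they apply with the same replacement.

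## B Proofs of the Lower Bounds

### B.1 Reduction to Scalar Processes

In the ReLU model, measure time from the anchor of the patch under consideration. Write $B_u=\sigma W_u-\nu u$ and $\Gamma_u=e^{B_u}$. The first coordinate $X$ is unaffected by the perturbation. It solves $dX=(1-mX)\,du+\sigma X\,dW$ with $X_0=1$, so

$$
X_u=\Gamma_uJ_u,\qquad J_u=1+\int_0^u\Gamma_v^{-1}dv .
$$

Let $U$ be the first coordinate minus the second. It vanishes identically when the initial state is $(1,1)$. From the initial state $(1,1-\rho)$, Itô's formula gives

$$
U_u=\Gamma_uG_u,\qquad \dot G=\delta\,(\min\{J-G,G\})_+,\qquad G_0=\rho .
$$

Both $J$ and $G$ are nondecreasing. If $s\le u$ and $G_u\le J_s/2$, then $\dot G=\delta G$ throughout $[s,u]$. Consequently,

$$
G_u\ge\min\big\{J_s/2,\;\rho e^{\delta(u-s)}\big\}\qquad(0\le s\le u). \tag{17}
$$

### B.2 Large Excursions

**Lemma B.1 (Excursion Bounds).** *For $T\ge T_0$:*

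*(a) $\mathbb P\big(\int_0^TX_u^2\,du\ge e^{-3}T^{2/\alpha}\big)\ge c$.*

*(b) $\mathbb P\big(\int_0^TU_u^2\,du\ge T\big)\ge c\,T^{-\alpha/2}\log T$ for every $\rho\ge T^{-c_0}$.*

*Proof.* **Step 1: Independent trials.** For integers $j\ge0$, let $\tau_j$ be the first time that $B$ equals $-j$. It is finite because $\nu>0$. Put $B^j_u=B_{\tau_j+u}+j$ and $\chi=1/(16\sigma^2)$. For $h\ge2$, let $\omega_j$ be the first time that $B^j$ equals $h$. Let $\mathcal E_j$ be the event that:

1. $|B^j|\le1/2$ on $[0,1]$;
2. $B^j$ reaches $h$ before $-1$, and $\omega_j\ge1+\chi h$;
3. $B^j\ge h-1$ on $[\omega_j,\omega_j+1]$.

This event depends only on $B^j$ stopped when it first reaches $-1$. By the strong Markov property, the events $\mathcal E_j$ are independent and have equal probability.

**Step 2: Probability of one trial.** Condition 1 has a fixed positive probability. Suppose it holds and $B_1^j=w\in[-1/2,1/2]$. By optional stopping of the martingale $e^{\alpha B}$, the probability of then reaching $h$ before $-1$ is

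$$
\frac{e^{\alpha w}-e^{-\alpha}}{e^{\alpha h}-e^{-\alpha}}\ge ce^{-\alpha h}.
$$

The probability of reaching $h$ within a further time $\chi h$ is at most

$$
\mathbb P\Big(\sup_{u\le\chi h}\sigma W_u\ge h/2\Big)\le e^{-h/(8\sigma^2\chi)}=e^{-2h}.
$$

Given conditions 1 and 2, condition 3 has a fixed positive probability. Since $\alpha<2$, we obtain $\mathbb P(\mathcal E_j)\ge ce^{-\alpha h}$ for all large $h$.

For an integer $1\le N\le\nu T/2$, we have $\mathbb P(\tau_N>T)\le\mathbb P(B_T>-N)\le e^{-cT}$. Therefore

$$
\mathbb P\Big(\{\tau_N\le T\}\cap\bigcup_{j<N}\mathcal E_j\Big)\ge1-\exp\big(-cNe^{-\alpha h}\big)-e^{-cT}. \tag{18}
$$

**Step 3: Effect of a successful trial.** On $\mathcal E_j$, the unit interval $\mathcal I_j=[\tau_j+\omega_j,\tau_j+\omega_j+1]$ ends before $\tau_{j+1}$. For $u\in\mathcal I_j$,

$$
\Gamma_u\ge e^{h-1-j},\qquad J_u\ge J_{\tau_j+1}\ge e^{j-1/2},\qquad u-(\tau_j+1)\ge\chi h .
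$$

Hence $X\ge e^{h-3/2}$ on $\mathcal I_j$. If also $\rho e^{\delta\chi h}\ge e^j$, then (17) with $s=\tau_j+1$ gives $U\ge\frac12e^{h-3/2}$ on $\mathcal I_j$.

**Step 4: Choice of parameters.** For (a), take $h=\alpha^{-1}\log T$ and $N=\lfloor\nu T/2\rfloor$. For large $T$, the right side of (18) is bounded below by a positive constant. On that event, $\int_0^TX^2\ge e^{2h-3}=e^{-3}T^{2/\alpha}$.

For (b), take $h=\frac12\log T+3$ and $N=\lfloor\delta\chi h/2\rfloor$. Since $c_0=\delta\chi/4$, the hypothesis gives $\rho\ge e^{-\delta\chi h/2}$. Thus $\rho e^{\delta\chi h}\ge e^j$ for all $j<N$. On the event in (18), we therefore have $U\ge\sqrt T$ on a unit subinterval of $[0,T]$. For large $T$, that event has probability at least $cT^{-\alpha/2}\log T$. $\square$

### B.3 Spread of the Values

**Lemma B.2 (Anti-Concentration).** *For $0<q<\alpha$ and $T\ge T_0$,*

$$
\inf_{w\in\mathbb R}\Big\|\frac1T\int_0^TX_u\,du-w\Big\|_q\ge c\,T^{1/\alpha-1}.
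$$

*Proof.* Let $I=\int_0^TX_u\,du$, and choose $q\vee1<a<a_1<\alpha$. The equation for $X$ gives

$$
m(I-\mathbb EI)=\sigma\int_0^TX_u\,dW_u-(X_T-\mathbb EX_T).
$$

The stochastic integral is a square-integrable martingale. By (F3) and Lemma B.1(a), its $L^a$ norm is at least $cT^{1/\alpha}$. The drift $1-mx$ satisfies Assumption 3.1, so Lemma A.1(a) gives $\|X_T\|_a\le C$. Hence $\|I-\mathbb EI\|_a\ge cT^{1/\alpha}$ for large $T$.

Let $I'$ be an independent copy of $I$. Jensen's inequality gives $\|I-I'\|_a\ge cT^{1/\alpha}$, while Lemma A.2 gives $\|I-I'\|_{a_1}\le CT^{1/\alpha}$. By (F4), $\|I-I'\|_q\ge cT^{1/\alpha}$. Finally, $\mathbb E|I-I'|^q\le2^{q+1}\mathbb E|I-Tw|^q$ for every $w$. $\square$

### B.4 Proof of Theorem 4.2

**ReLU model.** Let $\bar X_p$ be the first coordinate of $\bar z_p$. It is the same in both systems. We have $S_1=S_2=\tilde S_1=0$ and $\tilde S_2=T^{-1}\int_0^TU_u^2\,du$, where $U$ belongs to the perturbed second patch. Thus

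$$
|\Delta|=\tfrac12\tanh(\tilde S_2/2)\,|\bar X_1-\bar X_2| .
$$

The pair $(\tilde S_2,\bar X_2)$ is determined by $W^2$, so it is independent of $\bar X_1$. For $T\ge t_{\max}$, the average $\bar X_1$ is taken over an interval of length between $T$ and $2T$. Conditioning on $W^2$ and applying Lemma B.2 gives

$$
\mathbb E|\Delta|^q\ge c\,T^{q/\alpha-q}\;\mathbb P(\tilde S_2\ge1). \tag{19}
$$

Part (i) follows from (19) and Lemma B.1(b).

For part (ii), use $U\ge\rho\Gamma$. When $\rho=\sqrt T$, this gives $\mathbb P(\tilde S_2\ge1)\ge\mathbb P(\int_0^1\Gamma_u^2\,du\ge1)>0$. By (19), $\|\Delta\|_q\ge cT^{1/\alpha-1}=c\rho^{2/\alpha}/T$.

For part (iii), all scores $S_p$ and $\tilde S_p$ vanish, and the weights change from $1/2,1/2$ to $1/3,2/3$. Hence $|\Delta|=|\bar X_1-\bar X_2|/6$, and Lemma B.2 applies after conditioning on $W^2$.

**Linear model.** Here $|\Delta|=(\rho/T)\int_0^T\Gamma_u\,du$. Restricting the integral to $[0,1]$ gives $\|\Delta\|_q\ge c\rho/T$. Restricting it to $[T-1,T]$, and using independent increments and (3), gives

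$$
\|\Delta\|_q\ge\frac{c\rho}T\,e^{\sigma^2(q-\alpha)(T-1)/2}.
$$

This grows exponentially when $q>\alpha$ and $\rho>0$. $\square$
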